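# The Minimax Cost of Uniformizing a Sufficient Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for learning a sufficient representation with a uniform distribution, under the mutual information objective of Zheng, Lin and Huang (2022). The predictor has dimension $d$ and a density bounded above and below. The representation has dimension $k<d$, and both the target and the estimator have Hölder smoothness $\beta$. For every $\beta$ above an explicit threshold, the minimax excess risk has exact order
$$n^{-2m/(2m+d+k\beta)},\qquad m=d-k .$$
The exponent *decreases to zero* as $\beta$ grows. The lower bound rests on a multiscale design density that forces every smooth, nearly uniformizing map to have prescribed level sets. The upper bound is attained by minimizing a collision statistic and adding a smooth random perturbation. We also show that, without a uniform bound on the design density, every estimator taking values in ReLU networks, of any size, has the largest possible worst-case total variation error at every sample size.

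**Keywords:** Minimax lower bound; mutual information; projection theorem; representation learning; sufficient dimension reduction; U-process

## 1 Introduction

A useful representation $R(X)$ of a predictor $X$ should retain the information that $X$ carries about a response $Y$, and it should have a simple distribution. In this paper we show that the second requirement can be much more expensive than the first, and we find its exact cost.

The first requirement, $Y\perp\!\!\!\perp X\mid R(X)$, comes from sufficient dimension reduction (Li, 1991; Lee, Li and Chiaromonte, 2013). Huang et al. (2024) added the requirement that $R(X)$ be Gaussian and proved consistency of a neural network estimator. Zheng, Lin and Huang (2022), hereafter ZLH, used a uniform reference distribution and a mutual information objective, and called their method MSRL. For smoothness $\beta\ge1$, their Theorem 3.2 bounds its excess risk by a multiple of
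$$n^{-\beta/(2\beta+d_*)},\qquad d_*=\max(d,\,d_Y+k),\tag{1.1}$$
where $d$, $d_Y$ and $k$ are the dimensions of $X$, $Y$ and $R(X)$. Later rates concern other criteria of sufficiency (Chen et al., 2024; Tang and Li, 2024) or treat the representation as given (Liu, Jiao and Huang, 2026). We know of no minimax rate for the distributional requirement with $k<d$. When $k=d$ that requirement amounts to estimating a transport map, and the known rates improve with smoothness (Irons et al., 2022; Wang and Marzouk, 2022).

The bound (1.1) is the square root of the usual nonparametric rate, so one may hope to improve it. However, it relies on Assumption 4 of ZLH, under which $R(X)$ has a smooth positive density for *every* candidate network $R$. Condition (A2) of Huang et al. (2024) is similar. Constant networks violate these conditions, so they must be read as restricting the search to a subclass that depends on the unknown distribution. We ask what is achievable when assumptions are placed only on the distribution of the data.

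We make three contributions.

- We prove the lower bound $n^{-2m/(2m+d+k\beta)}$ for all estimators with values in a Hölder ball of fixed radius. For $\beta\ge3d_*$ this is polynomially slower than (1.1), even though a smooth and exactly uniform sufficient representation exists.
- We construct an estimator that attains this rate without logarithmic factors. Its analysis uses a maximal inequality for a collision U-process whose bound is the square root of the one given by ZLH's general inequality.
- We show that if Assumption 4 of ZLH is simply deleted, no network estimator is uniformly consistent. This includes MSRL with any architecture.

Section 2 describes the problem and the estimator. Section 3 states the results, Section 4 explains the proofs, and Section 5 concludes. Complete proofs are in the supplementary material.

## 2 Uniformized sufficient representations

Let $X\in[0,1]^d$ and $Y\in[0,1]^{d_Y}$. Fix $1\le k<d$ and put $m=d-k$. We write $\gamma_U$ for the uniform distribution on $[0,1]^k$, $P_R$ for the law of $R(X)$, and $R_\#p$ for the image under $R$ of the measure with density $p$. The symbol $|\cdot|$ is the maximum norm, and $\|\cdot\|_1$ is the total variation norm, which equals the $L_1$ norm of the density. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

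### 2.1 Population objective function

Following ZLH, we call $R_0$ a *uniformized sufficient representation* (USR) if $Y\perp\!\!\!\perp X\mid R_0(X)$ and $P_{R_0}=\gamma_U$. For fixed $\lambda>0$, their objective is
$$\mathbb L(R;\lambda)=-\mathbb I(Y;R(X))+\lambda\,\mathbb D_{\rm KL}(P_R\,\|\,\gamma_U).$$
By the chain rule, the excess risk is
$$\mathcal E(R):=\mathbb L(R;\lambda)-\mathbb L(R_0;\lambda)=\mathbb I(Y;X\mid R(X))+\lambda\,\mathbb D_{\rm KL}(P_R\,\|\,\gamma_U).\tag{2.1}$$
Estimators may be randomized. Their losses are always evaluated at the realized map.

### 2.2 Function classes

Write $\beta=\ell+s$ with $\ell$ an integer and $s\in(0,1]$. The Hölder ball $\mathcal H^\beta(B)$ consists of the functions whose derivatives of order at most $\ell$ are bounded by $B$ and whose derivatives of order $\ell$ are $s$-Hölder with constant $B$. Let $\mathcal R(B)$ be the set of maps $[0,1]^d\to[0,1]^k$ with components in $\mathcal H^\beta(B)$. Every subset of $\mathcal R(B)$ contains a $u$-net of itself in the supremum norm whose cardinality satisfies
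$$\log N(u)\le Cu^{-d/\beta}\tag{2.2}$$
(van der Vaart and Wellner, 1996, Theorem 2.7.1).

**Assumption 1.** There is a USR $R_0\in\mathcal R(B)$. The link $p_{Y|R_0}(y|r)$ belongs to $\mathcal H^\beta(B)$ and is at least $1/B$.

**Assumption 2.** The design density satisfies $1/M\le p_X\le M$. The $k$ singular values of $\nabla R_0(x)$ are at least $1/M$ for every $x$.

Assumption 1 is Assumption 3 of ZLH, and Assumption 2 replaces their Assumption 4. We take $B\ge2$ and let $\mathcal P$ be the set of laws satisfying both. Let $\mathcal R_0$ and $\Phi$ be the sets of maps and links that they allow.

Some regularity must also be required of the estimator, since a one-to-one Borel map into $[0,1]^k$ is sufficient under every law. We ask for the smoothness of the target, but allow any fixed radius $B'$.

### 2.3 Empirical objective function

Put
$$\xi_n=n^{-m/(2m+d+k\beta)},\qquad h=1/\lceil n^{2/(2m+d+k\beta)}\rceil,\qquad \delta=c_0h^\beta ,\tag{2.3}$$
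where $c_0$ is a small constant. To simplify notation, suppose that the sample consists of two halves $(X_i,Y_i)_{i\le n}$ and $(X'_j,Y'_j)_{j\le n}$. With $\Lambda_\delta(y)=\prod_{i=1}^k(1-|y_i|/\delta)_+$, define the *collision statistic*
$$\mathbb C_n(R)=\frac{1}{n^2\delta^k}\sum_{i,j}\Lambda_\delta\big(R(X_i)-R(X'_j)\big),\qquad \mathbb C(R)=\mathrm E\,\mathbb C_n(R).$$

Let $u_n=n^{-\beta/(2\beta+d_*)}$. Let $\hat f$ minimize $\sum_i\{\int f^2(y|X_i)\,dy-2f(Y_i|X_i)\}$ over a smallest supremum-norm $u_n$-net of the functions $\varphi(y|R(x))$, where $\varphi\in\Phi$ and $R\in\mathcal R_0$. Define
$$\Gamma(R)=\min_{\varphi\in\Phi}\|\varphi(\cdot|R)-\hat f\|_2^2,\qquad \tilde R\in\arg\min_{R\in\mathcal R_0}\{\mathbb C_n(R)+\Gamma(R)\}.$$

We then perturb $\tilde R$ at random. Take $0\le\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{a\in\mathbb Z^d}\chi(\cdot-a)=1$, and independent variables $V_a$ with a common smooth, compactly supported density. Let $W(y)=\sum_aV_a\chi(y-a)$, and let $F_y$ be the distribution function of $W(y)$. Let the $k$ components of $g(x)$ be independent copies of the field $\delta F_{x/h}(W(x/h))$. The estimator is
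$$\hat R_n=(\tilde R+g)/(1+\delta).\tag{2.4}$$

## 3 Theoretical results

### 3.1 Lower bound

**Theorem 3.1.** *Suppose $\beta\ge2$ and $k\beta>d+md/(2\beta)$. For every $B'\ge1$ there are $M_0$ and $c>0$ such that, for $M\ge M_0$ and all large $n$, every estimator $\hat R$ with values in $\mathcal R(B')$ satisfies*
$$\sup_{P\in\mathcal P}\mathrm E\|P_{\hat R}-\gamma_U\|_1\ge c\,\xi_n .$$

The theorem does not ask $\hat R$ to be sufficient. Uniformity alone has this cost.

### 3.2 Error bound

**Theorem 3.2.** *Suppose $\beta>d$ and $k\beta\ge d+2m$. The estimator (2.4) takes values in $\mathcal R(B+1)$, and for all large $n$,*
$$\sup_{P\in\mathcal P}\mathrm E\,\mathcal E(\hat R_n)\le C\big(\xi_n^2+n^{-2\beta/(2\beta+d_*)}\big).$$

**Corollary 1** (Minimax rate). *Suppose $\beta>d$, $k\beta\ge d+2m$ and $\beta(d+k\beta)\ge md_*$. These conditions hold whenever $\beta\ge3d_*$. For $B'\ge B+1$ and $M\ge M_0$,*
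$$\inf_{\hat R}\sup_{P\in\mathcal P}\mathrm E\,\mathcal E(\hat R)\asymp n^{-\frac{2m}{2m+d+k\beta}},\qquad \inf_{\hat R}\sup_{P\in\mathcal P}\mathrm E\|P_{\hat R}-\gamma_U\|_1\asymp n^{-\frac{m}{2m+d+k\beta}},$$
*where the infima are over estimators with values in $\mathcal R(B')$.*

Indeed, the first two conditions imply those of Theorem 3.1, and the third says that $n^{-2\beta/(2\beta+d_*)}\le\xi_n^2$. The corollary then follows from (2.1) and Pinsker's inequality.

**Remark 1.** For $d=2$, $k=d_Y=1$ and $\beta\ge4$, the minimax excess risk has order $n^{-2/(\beta+4)}$. As $\beta\to\infty$ this exponent tends to $0$, while the exponent in (1.1) tends to $1/2$. A smoother target is easier to locate, but a smoother estimator is less able to average out oscillations of $p_X$, and the second effect dominates. There is no conflict with the theorem of ZLH, whose Assumption 4 excludes this effect.

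### 3.3 Network estimators

Let $\mathcal P_\infty$ be the set of laws that satisfy Assumption 1 and under which $X$ has a density.

**Theorem 3.3.** *Let $\beta>0$ and $n\ge1$. If the values of $\hat R$ are Lipschitz maps, with no bound on their Lipschitz constants, then*
$$\sup_{P\in\mathcal P_\infty}\mathrm E\|P_{\hat R}-\gamma_U\|_1=2 .$$

Every ReLU network is Lipschitz. Thus no choice of width, depth or training method gives a uniform rate under Assumption 1 alone.

## 4 A high-level description of the proofs

### 4.1 A rigid design

Write $x=(t,z)\in[0,1]^k\times[0,1]^m$. Given a density $p$ on the cube and $\rho\in(0,1)$, we generate $X$ as follows. With probability $1/2$ it is uniform. Otherwise it equals $(t,\rho z)$, with $(t,z)\sim p$. Put $\bar R(t,z)=R(t,\rho z)$, which belongs to $\mathcal R(B')$ when $R$ does. The law of $R(X)$ and its error are
$$\mu_{R,p}=\tfrac12R_\#1+\tfrac12\bar R_\#p,\qquad \operatorname{err}(R,p)=\|\mu_{R,p}-\gamma_U\|_1 .$$
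The error is convex in $p$ and $\frac12$-Lipschitz in $L_1$. Also,
$$\bar R_\#1\le4\mu_{R,p}\quad\text{whenever }p\ge1/2.\tag{4.1}$$

The first lemma gives a single design under which every nearly uniformizing smooth map is nearly a function of $t$.

**Lemma 4.1** (Rigidity). *Assume the conditions of Theorem 3.1 and fix $\eta\in(0,1/32]$. There are $\rho,c_1>0$ such that the following holds for every sufficiently small $\delta=2^{-J}$. There are a dyadic $h\asymp\delta^{1/\beta}$ and a density $q$ with these properties:*

*(i) $|q-1|\le1/4$, and for every $t$ the function $q(t,\cdot)$ has integral one and is constant on each cube of the $h$-grid.*

*(ii) If $R\in\mathcal R(B')$ and $\operatorname{err}(R,q)\le c_1h^{m/2}$, then*
$$\operatorname{Leb}\{(t,z,z'):|\bar R(t,z)-\bar R(t,z')|>2\delta\}\le\eta .$$

We next hide the true level sets within the remaining tolerance. Choose $\psi\in C_c^\infty((0,1)^d)$ that is odd under $z_1\mapsto1-z_1$, has $|\psi|\le1$, and has $|\psi|=1$ outside a set of measure at most $\eta$. Attach a sign $\omega_Q$ to each cube $Q=x_Q+[0,h]^d$ of the $h$-grid, and put
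$$\Psi_\omega=\sum_Q\omega_Q\,\psi\Big(\frac{\cdot-x_Q}{h}\Big),\qquad T_\omega(u,z)=\big(u+b\Psi_\omega(u,z)e_1,\;z\big).$$
Here $b$ is a small constant multiple of $\delta$. For each cube $I$ of the $\delta$-grid of $[0,1]^k$, let $\nu_{\omega,I}$ be the density of the signed measure $(T_\omega)_\#(1_I(u)\Psi_\omega)$. With further signs $\epsilon_I$, define
$$p_{\omega,\epsilon}=q+a\sum_I\epsilon_I\nu_{\omega,I},\qquad a=\alpha h^{m/2},\quad 0<\alpha\le c_1.\tag{4.2}$$
We take $Y$ uniform and independent of $X$.

**Lemma 4.2.** *If $\eta$, $b/\delta$ and $\delta$ are chosen sufficiently small, in that order, then:*

*(a) Every $p_{\omega,\epsilon}$ gives a law in $\mathcal P$ when $M\ge M_0:=2\rho^{-m}$.*

*(b) For independent uniform signs and every fixed $R\in\mathcal R(B')$, we have $\mathrm E_{\omega,\epsilon}\operatorname{err}(R,p_{\omega,\epsilon})\ge c_2a$, where $c_2>0$ does not depend on $\alpha$ or $\delta$.*

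There are $H=h^{-d}$ signs $\omega_Q$ and $K=\delta^{-k}$ signs $\epsilon_I$. The mixture calculation of Ingster (1987) shows that the data contain $O(n^2a^4/K)$ nats about $\omega$. This is too little unless $a^2\gtrsim\sqrt{HK}/n$, and balancing with $a^2\asymp h^m$ gives the rate. A similar geometric mean of two dimensions governs singular subspace estimation (Cai and Zhang, 2018).

### 4.2 Random perturbation and a maximal inequality

For the upper bound, $h$ and $\delta$ are as in (2.3), and the conditions of Theorem 3.2 hold. With $H=h^{-d}$ and $K=\delta^{-k}$ as before,
$$\sqrt{HK}/n\asymp h^m\asymp\xi_n^2,\qquad h^{-m}H\lesssim n\lesssim K\lesssim n^2,\qquad \delta\le h^m.\tag{4.3}$$

The collision statistic controls $P_R$ only at resolution $\delta$. The perturbation removes irregularities at finer scales. The idea that random perturbations regularize image measures comes from projection theory (Hunt and Kaloshin, 1997; Peres and Schlag, 2000).

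**Lemma 4.3.** *For $R\in\mathcal R_0$, the map $R^g=(R+g)/(1+\delta)$ lies in $\mathcal R(B+1)$, and for large $n$,*
$$\mathrm E_g\,\mathbb D_{\rm KL}(P_{R^g}\,\|\,\gamma_U)\le\mathbb C(R)-1+Ch^m .$$

Collision counts can test uniformity with fewer observations than cells (Paninski, 2008). We need a version that holds uniformly in $R$.

**Lemma 4.4** (Maximal inequality). *Uniformly over $\mathcal P$,*
$$\mathrm E\sup_{R\in\mathcal R_0}|\mathbb C_n(R)-\mathbb C(R)|\le C\sqrt{HK}/n .$$

For a kernel of this height and entropy, Lemma 4.3 of ZLH gives order $HK/n$ for the degenerate part. Lemma 4.4 replaces $HK$ by its square root.

## 5 Conclusion

For sufficiently smooth representations and designs with bounded density, the uniformity constraint determines the minimax excess risk, and the rate worsens with smoothness. Without a uniform density bound, network estimators cannot meet the constraint uniformly at all.

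Several questions remain open. We have not found the rate below the stated thresholds on $\beta$, for density bounds $M<M_0$, or for smooth design densities. Theorem 3.1 does not cover estimators whose Hölder norms grow with $n$. Finally, the estimator (2.4) searches over a function class, and we do not know whether an efficient algorithm attains the same rate.

---

# Supplementary Material

## A Proof of Theorem 3.1

**Proof of Theorem 3.1.** Choose a dyadic $\delta\asymp n^{-2\beta/(2m+d+k\beta)}$. Then $h^{m/2}\asymp\xi_n$ and $nh^m\asymp\sqrt{HK}$. Also $H\lesssim K$, because $k\beta>d$. Put the uniform prior on the signs in (4.2). The observations can be generated from a sample $\mathcal D$ of size $n$ from $p_{\omega,\epsilon}$, so we may give the estimator $\mathcal D$.

The functions $\nu_{\omega,I}$ are bounded by $2$, are supported on disjoint sets, have integral zero, and satisfy $\int\nu_{\omega,I}^2/q\le C/K$. Hence
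$$\mathbb I(\epsilon;\mathcal D\mid\omega)\le n\max_{\omega,\epsilon}\chi^2(p_{\omega,\epsilon}\,\|\,q)\le Cna^2 .$$
For each $\omega$, with $\epsilon'$ an independent copy of $\epsilon$,
$$1+\chi^2\big(\mathrm E_\epsilon\, p_{\omega,\epsilon}^{\otimes n}\,\big\|\,q^{\otimes n}\big)=\mathrm E\Big(1+a^2\sum_I\epsilon_I\epsilon_I'\int\frac{\nu_{\omega,I}^2}{q}\Big)^n\le\exp(Cn^2a^4/K).$$
Since $\mathbb D_{\rm KL}\le\log(1+\chi^2)$, this gives $\mathbb I(\omega;\mathcal D)\le Cn^2a^4/K$.

Changing one $\epsilon_I$ changes $p_{\omega,\epsilon}$ by at most $Ca/K$ in $L_1$. Changing one $\omega_Q$ changes it only on $Q$, and so by at most $Ca/H$. Apply Lemma D.1 to $\operatorname{err}$ with $(W,V)=((\hat R,\omega),\epsilon)$, and then to its average over $\epsilon$ with $(W,V)=(\hat R,\omega)$. By Lemma 4.2(b),
$$\mathrm E\operatorname{err}(\hat R,p_{\omega,\epsilon})\ge c_2a-Ca\sqrt{\frac{na^2}{K}}-Ca\sqrt{\frac{n^2a^4}{HK}}\ge a\,(c_2-C\alpha-C\alpha^2).$$
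For a small constant $\alpha$, the right side is at least $c\,\xi_n$. Lemma 4.2(a) completes the proof. ∎

**Remark 2.** If $k\le3$ and $\beta>d$, the theorem also holds with any fixed, known link in $\Phi$. The responses then add $O(n\delta^2)=o(H)$ to the information about $\omega$, and nothing to the information about $\epsilon$ given $\omega$.

**Proof of Lemma 4.1.** Let $j_0$ be a large constant. For $j_0\le j\le J$, put
$$\delta_j=2^{-j},\qquad \eta_j=\frac{\eta}{8\min(j,\,J+1-j)^2},\qquad\text{and set }\ \rho=\frac{\delta_{j_0}}{mB'}.$$
Then $\sum_j\eta_j<\eta/2$. Let $\tau_j$ and $w_j$ be the largest powers of two not exceeding $c_*\eta_j\delta_j$ and $c_*\eta_j\delta_j^{1/\beta}$, respectively, where $c_*$ is a small constant. In this proof, $c_*$, $c$ and $C$ do not depend on $j_0$ or $J$.

At scale $j$, a *row* is the product of a cube of the $\tau_j$-grid in $t$ with $[0,1]^m$. A *box* is the product of such a cube with a cube of the $w_j$-grid in $z$. Boxes have volume $v_j=\tau_j^kw_j^m$. Let $\Pi_j$ and $\Pi'_j$ be the operators that average over boxes and over rows. Let $\zeta_j$ equal an independent uniform sign on each box, and define
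$$q=1+\sum_{j_0<j\le J}\eta_j(\Pi_j-\Pi_j')\zeta_j,\qquad h=\min_{j_0<j\le J}w_j .$$
Since $\eta_j\ge c(J+1-j)^{-2}$ and $\eta_J=\eta/8$, we have $h\asymp\delta^{1/\beta}$. Property (i) holds for all signs. We show that (ii) holds with positive probability.

*Step 1: finding a scale.* Given $R$ and a translate $\{A_l\}$ of the $\delta_j$-grid of $\mathbb R^k$, put
$$\sigma_l=\big\|(\Pi_j-\Pi'_j)1\{\bar R\in A_l\}\big\|_2 .$$
Let $\mathcal S_j$ be the set of $R\in\mathcal R(B')$ for which some translate has $\sum_l\sigma_l^2\ge\eta_j$. We claim that every $R$ violating the conclusion of (ii) lies in some $\mathcal S_j$ with $j_0<j\le J$.

Let $\pi_j=\operatorname{Leb}\{(t,z,z'):|\bar R(t,z)-\bar R(t,z')|\le2\delta_j\}$. The choice of $\rho$ gives $\pi_{j_0}=1$. If $\pi_J<1-\eta$, then some $j>j_0$ has $\pi_{j-1}-\pi_j\ge2\eta_j$. Fix this $j$.

Draw $x=(t,z)$ uniformly. Given $x$, independently draw $x'=(t',z')$ uniformly in its row and $x''=(t'',z'')$ uniformly in its box. Then $\sum_l\sigma_l^2$ is the probability that $\bar R(x)$ and $\bar R(x'')$ share a cell, minus the corresponding probability for $x'$. Its average over translates of the grid is therefore
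$$\mathrm E\Lambda_{\delta_j}\big(\bar R(x)-\bar R(x'')\big)-\mathrm E\Lambda_{\delta_j}\big(\bar R(x)-\bar R(x')\big).\tag{A.1}$$
The second expectation is at most $\pi_j$, since $kB'\tau_j\le\delta_j$.

For the first, condition on $(t,z')$. Let $f_i$ be the function $\bar R_i(t,\cdot)-\bar R_i(t,z')$ truncated to $[-5\delta_j,5\delta_j]$. Changing one coordinate at a time and using Lemma D.2, we get
$$\mathrm E|f_i(z)-f_i(z'')|\le w_j\sum_{s=1}^m\|\partial_sf_i\|_1\le Cw_j\delta_j^{1-1/\beta}.$$
The event $|\bar R(t,z)-\bar R(t,z')|\le4\delta_j$ has probability $\pi_{j-1}$. On this event,
$$|\bar R_i(x)-\bar R_i(x'')|\wedge\delta_j\le|f_i(z)-f_i(z'')|+C\tau_j .$$
Since $\Lambda_{\delta_j}(y)\ge1-\sum_i(|y_i|\wedge\delta_j)/\delta_j$, the first expectation in (A.1) is at least $\pi_{j-1}-Cc_*\eta_j$. For small $c_*$, (A.1) is at least $\eta_j$, which proves the claim.

*Step 2: a fixed map.* Fix $R\in\mathcal S_j$ and a corresponding grid. Put
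$$S(R)=\sum_l|\mu_{R,q}(A_l)-\gamma_U(A_l)|,\qquad s_j=\frac{\eta_j^2}{24}\sqrt{v_j/\delta_j^k}.$$
By (4.1), $\sigma_l^2\le4\mu_{R,q}(A_l)$. Considering separately the cells with $\sigma_l^2\le4\delta_j^k$ and the others gives
$$\sigma_l^2\le2\delta_j^{k/2}\sigma_l+4\big(\mu_{R,q}(A_l)-\delta_j^k\big)_+ .$$
Summing over $l$ yields $\eta_j\le2\delta_j^{k/2}\sum_l\sigma_l+4S(R)$. Hence either $S(R)\ge\eta_j/8\ge s_j$ for all signs, or $\sum_l\sigma_l\ge\eta_j\delta_j^{-k/2}/4$.

In the second case, condition on the signs at all other scales. Then $\mu_{R,q}(A_l)$ is a constant plus a Rademacher sum of variance $\eta_j^2v_j\sigma_l^2/4$. Symmetry and Khintchine's inequality give
$$\mathrm ES(R)\ge\frac{\eta_j\sqrt{v_j}}{2\sqrt2}\sum_l\sigma_l\ge2s_j .$$
Each of the $1/v_j$ signs changes $S(R)$ by at most $2\eta_jv_j$. By the bounded differences inequality, in both cases
$$\mathrm P\{S(R)<s_j\}\le\exp(-c\eta_j^2\delta_j^{-k}).\tag{A.2}$$

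*Step 3: all maps.* Choose a net of $\mathcal S_j$ of radius $s_j\delta_j/(8k)$, and fix a corresponding grid for each net element. We have
$$s_j\ge c\,\eta_j^{2+d/2}\delta_j^{m/(2\beta)},\qquad \eta_j\ge cj^{-2}.\tag{A.3}$$
By (2.2) and (A.2), the probability that $S(R')<s_j$ for some $j$ and some net element $R'$ is at most
$$\sum_{j>j_0}\exp\Big\{Cj^C\,2^{j(1+m/(2\beta))d/\beta}-cj^{-4}2^{jk}\Big\}.$$
Since $k\beta>d+md/(2\beta)$, this is less than one for large $j_0$. Fix such a $j_0$, and fix signs for which no failure occurs.

Let $R\in\mathcal S_j$, and let $R'$ be its nearest net element. The points $R(X)$ and $R'(X)$ can lie in different cells of the grid of $R'$ only if $R(X)$ is within $s_j\delta_j/(8k)$ of a cell face. This has probability at most $s_j/4+\operatorname{err}(R,q)$. Hence
$$s_j\le S(R')\le3\operatorname{err}(R,q)+s_j/2 ,$$
so that $\operatorname{err}(R,q)\ge s_j/6$. Finally, (A.3) and $\eta_j\ge c(J+1-j)^{-2}$ give $\min_js_j\ge ch^{m/2}$. Together with Step 1, this proves (ii). ∎

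**Proof of Lemma 4.2.**

*Part (a).* For small $b/h$, the map $T_\omega$ is a diffeomorphism of each cube $Q$ and is the identity near its boundary. Let $\bar R_\omega$ consist of the first $k$ coordinates of $T_\omega^{-1}$. Rescaling $Q$ to the unit cube shows that, on $Q$,
$$\bar R_\omega(x)=t+b\,\tilde\psi_{\omega_Q}\big((x-x_Q)/h\big)e_1,$$
where $\tilde\psi_{\pm}$ are supported in the support of $\psi$ and their derivatives of each order are uniformly bounded.

Define $R_\omega(t,z)=\bar R_\omega(t,z/\rho)$ for $z\in[0,\rho]^m$, and $R_\omega(t,z)=t$ otherwise. The Hölder norm of $R_\omega-t$ is at most $Cb(\rho h)^{-\beta}\le Cb/\delta$. For small $b/\delta$, therefore, $R_\omega\in\mathcal R(2)$ and the singular values of $\nabla R_\omega$ are at least $1/2$. Also $1/2\le p_{\omega,\epsilon}\le3/2$, which gives the bounds on $p_X$.

It remains to check that $R_\omega(X)$ is exactly uniform. The density of $(\bar R_\omega)_\#q$ at $u$ is
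$$\int q\big(u+b\Psi_\omega(u,z)e_1,\,z\big)\big(1+b\,\partial_{u_1}\Psi_\omega(u,z)\big)\,dz .$$
On each $h$-cube in $z$, the function $q$ does not depend on its second argument. Reflecting $z_1$ within these cubes, we may therefore replace every $\omega_Q$ by $+1$. The resulting function $\Psi_+$ is $h$-periodic in $z$. Summing over the cubes and using $\int q(t,z)\,dz=1$, the integral becomes $\int(1+b\,\partial_{u_1}\Psi_+)\,dz$. This equals $1$ because $\psi$ is odd.

The same argument applies to the constant density, so $(R_\omega)_\#1=\gamma_U$. Finally, $(\bar R_\omega)_\#\nu_{\omega,I}$ has density $1_I(u)\int\Psi_\omega\,dz=0$. Thus $R_\omega$ is a USR.

*Part (b).* By convexity the expectation is at least $\operatorname{err}(R,q)$, so we may assume $\operatorname{err}(R,q)\le a\le1/32$. Below, $C$, $A$ and $\theta$ depend only on $d$ and $B'$, and $\partial_1=\partial_{u_1}$.

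By Lemma 4.1 there is $z_0$ such that $r(u)=\bar R(u,z_0)$ satisfies $|\bar R(u,z)-r(u)|\le2\delta$ outside a set of measure $\eta$. Let $\mathcal A$ be the set of $(u,z)$ such that $|\Psi_\omega(u,z)|=1$ and this inequality holds at both $(u,z)$ and $(u+\sqrt\delta e_1,z)$. The set $\mathcal A$ does not depend on $\omega$, and its complement has measure at most $4\eta$. First derivatives are Lipschitz because $\beta\ge2$, so difference quotients give
$$|\partial_1\bar R(u,z)-\partial_1r(u)|\le C\sqrt\delta\quad\text{on }\mathcal A .$$

Next consider $\mathcal Z=\{u:|\partial_1r(u)|<\theta\}$. Cover $[0,1]^k$ by $C\theta^{-k}$ cubes of side $\theta$. On a cube meeting $\mathcal Z$, the map $r$ varies by at most $C\theta^2$ in the first coordinate direction. The image of that cube is therefore covered by $C\theta^{1-k}$ cubes of side $C\theta^2$. For $\delta\le\theta^2$, the $2\delta$-neighborhood of $r(\mathcal Z)$ thus has volume at most $C\theta$. By (4.1),
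$$\operatorname{Leb}(\mathcal Z)\le\eta+4\{C\theta+\operatorname{err}(R,q)\}\le1/4$$
for a suitable $\theta>0$.

By Markov's inequality, a set of points $u$ of measure at least $1/2$ satisfies
$$u\notin\mathcal Z,\qquad \operatorname{Leb}\{z:(u,z)\notin\mathcal A\}\le16\eta .$$
Call a $\delta$-cube $I$ *good* if it contains such a point, and denote that point by $u_I$. If $I$ is good, $(u_I,z)\in\mathcal A$, $u\in I$ and $|s|\le b|\Psi_\omega(u,z)|$, then
$$\begin{gathered}|\bar R(u+se_1,z)-r(u_I)|\le A\delta,\qquad |\partial_1\bar R(u+se_1,z)-\partial_1r(u_I)|\le C\sqrt\delta,\\ |\Psi_\omega(u,z)|\ge1/2 .\end{gathered}\tag{A.4}$$
The last inequality uses $\delta/h\to0$.

Choose a maximal family $\mathcal I$ of good cubes whose points $r(u_I)$ are more than $4A\delta$ apart. By (A.4), $\bar R$ maps a set of measure at least $(1-16\eta)/2\ge1/4$ into $|\mathcal I|$ cubes of side $10A\delta$. Then (4.1) gives $1/4\le4\{|\mathcal I|(10A\delta)^k+1/32\}$, so that $|\mathcal I|\ge cK$.

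Let $\chi_0$ be a smooth cutoff equal to $1$ on $[-1,1]^k$ and supported in $[-2,2]^k$. Let $v_I$ be the Euclidean unit vector along $\partial_1r(u_I)$. Define
$$F_I(y)=\Big\langle v_I,\frac{y-r(u_I)}{A\delta}\Big\rangle\,\chi_0\Big(\frac{y-r(u_I)}{A\delta}\Big),\qquad I\in\mathcal I .$$
These functions are bounded by $C$ and have disjoint supports. Testing $\mu_{R,p_{\omega,\epsilon}}-\gamma_U$ against $\sum_I\epsilon_IF_I$ yields
$$\mathrm E_{\omega,\epsilon}\operatorname{err}(R,p_{\omega,\epsilon})\ge ca\sum_{I\in\mathcal I}\mathrm E_\omega\int F_I(\bar R)\,\nu_{\omega,I}.\tag{A.5}$$
Writing $\Psi=|\Psi_\omega|$, the term indexed by $I$ equals
$$\frac12\int_{I\times[0,1]^m}\Psi\int_{-b\Psi}^{b\Psi}\partial_1(F_I\circ\bar R)(u+se_1,z)\,ds\,du\,dz .$$
When $(u_I,z)\in\mathcal A$, the derivative is at least $\theta/(2A\delta)$ by (A.4). Otherwise it is at least $-C/(A\delta)$. The term is therefore at least
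$$\frac{b\,\delta^k}{A\delta}\Big\{\frac{(1-16\eta)\theta}{8}-16C\eta\Big\}.$$
Choose $\eta$, depending only on $d$ and $B'$, so that the braces are positive. Each term in (A.5) is then at least $c/K$, and there are at least $cK$ terms. ∎

## B Proof of Theorem 3.2

**Proof of Theorem 3.2.** Let $f_0=p_{Y|X}$. The links are Lipschitz, so the net defining $\hat f$ has log-cardinality at most $Cu_n^{-d_*/\beta}=Cnu_n^2$. For one observation, the difference between the contrasts at $f$ and at $f_0$ is bounded. Its mean is $\int(f-f_0)^2p_X\,dx\,dy$, and its variance is at most a constant times its mean. Bernstein's inequality and a union bound give $\mathrm E\|\hat f-f_0\|_2^2\le Cu_n^2$. In particular, $\mathrm E\,\Gamma(R_0)\le Cu_n^2$.

Let $\kappa$ be the uniform density on $[0,\delta]^k$. Then $\mathbb C(R)=\|P_R*\kappa\|_2^2$. Young's inequality gives $\mathbb C(R_0)\le1$. The Cauchy–Schwarz inequality gives $\mathbb C(R)\ge(1+\delta)^{-k}\ge1-k\delta$ for every $R\in\mathcal R_0$. By the definition of $\tilde R$,
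$$\{\mathbb C(\tilde R)-1+k\delta\}+\Gamma(\tilde R)\le k\delta+\Gamma(R_0)+2\sup_{R\in\mathcal R_0}|\mathbb C_n(R)-\mathbb C(R)|.$$
Both terms on the left are nonnegative. By Lemma 4.4 and (4.3), each has expectation at most $C(\xi_n^2+u_n^2)$. Lemma 4.3 now bounds the second term of (2.1).

For the first term, let $\tilde\varphi$ attain $\Gamma(\tilde R)$. The density $p_{Y|\hat R_n}$ minimizes the average Kullback–Leibler divergence from $f_0$ among conditional densities depending only on $\hat R_n(X)$. Since $\tilde\varphi\ge1/B$ and $\|\hat R_n-\tilde R\|_\infty\le2\delta$,
$$\mathbb I(Y;X\mid\hat R_n(X))\le BM\|f_0-\tilde\varphi(\cdot|\hat R_n)\|_2^2\le C\big\{\|f_0-\hat f\|_2^2+\Gamma(\tilde R)+\delta^2\big\}.$$
Taking expectations completes the proof. ∎

**Proof of Lemma 4.3.** Near any $y$, some coefficient $\chi(y-a)$ is bounded away from zero. Conditioning on all variables other than that $V_a$ shows that $F_y(w)$ is smooth in $(y,w)$. It is also periodic in $y$. Thus each derivative of $y\mapsto F_y(W(y))$ has a deterministic bound. For small $c_0$, the components of $g$ lie in $\mathcal H^\beta(1)$, and so $R^g\in\mathcal R(B+1)$.

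For every $x$, the vector $g(x)$ has density $\kappa$. The density $p_{R+g}$ of $(R+g)(X)$ therefore has mean $P_R*\kappa$.

For each cube $Q$ of the $h$-grid, let $p_Q$ be the density of $(R+g)_\#(p_X1_Q)$. Since $\|\nabla g\|_\infty\le C\delta/h\to0$, Lemma D.3 gives $p_Q\le Ch^m$. Hence $\|p_Q\|_2^2\le Ch^m\,\mathrm P(X\in Q)$. Each $p_Q$ is independent of all but a bounded number of the others, so
$$\mathrm E_g\|p_{R+g}\|_2^2\le\mathbb C(R)+C\sum_Q\mathrm E_g\|p_Q\|_2^2\le\mathbb C(R)+Ch^m .$$
Finally,
$$\mathbb D_{\rm KL}(P_{R^g}\,\|\,\gamma_U)\le\log\big\{(1+\delta)^k\|p_{R+g}\|_2^2\big\}\le k\delta+\|p_{R+g}\|_2^2-1 ,$$
and $\delta\le h^m$. ∎

**Proof of Lemma 4.4.** Let $N_R(r)$ be the number of $j$ with $|R(X_j')-r|\le3\delta$. We first show that, with probability at least $1-Cn^{-3}$,
$$\sup_{R\in\mathcal R_0,\,r}N_R(r)\le N_*:=Ch^{-m},\qquad \sup_{R\in\mathcal R_0}\int N_R^2(r)\,dr\le Cn/K.\tag{B.1}$$

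*The first bound.* By Taylor's theorem, the restrictions of $\mathcal R_0$ to an $h$-cube $Q$ have a $C\delta$-net with at most $n^C$ elements, which we may take from $\mathcal R_0$. Hence every set $Q\cap\{|R-r|\le3\delta\}$ lies in one of $n^C$ fixed sets of the form $Q\cap\{|R'-r'|\le C\delta\}$. By Lemma D.3, each of these has probability at most $Ch^m/K\le Ch^m/n$. It therefore contains $L$ or more of the $X_j'$ with probability at most $(Ch^m)^L$.

Since $h$ decays as a power of $n$, for a large constant $L$ none of these sets contains $L$ points, except with probability $n^{-3}$. The cubes meeting $\{|R-r|\le3\delta\}$ lie in $\{|R-r|\le Ch\}$, which has volume at most $Ch^k$ by Lemma D.3. There are thus at most $Ch^{-m}$ of them, and the first bound follows.

*The second bound.* Fix $R$ in a $\delta$-net of $\mathcal R_0$. Let $n_l$ count the $R(X'_j)$ in the $l$th cell of the $\delta$-grid. These are binomial variables with $\mathrm En_l\le Cn/K\le C$. Using $e^y\le1+ye^y$,
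$$\mathrm E\exp\{n_l(n_l\wedge N_*)/N_*\}\le1+\mathrm E(n_l^2e^{n_l})/N_*\le1+C\,\mathrm En_l/N_* .$$
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the expectation of the product over $l$ is at most $e^{Cn/N_*}$. Markov's inequality, (2.2) and (4.3) show that, with probability at least $1-e^{-H}$, every net element satisfies
$$\sum_ln_l(n_l\wedge N_*)\le Cn+CN_*H\le Cn .$$
On the first event we have $n_l\le N_*$, so that $\sum_ln_l^2\le Cn$. For general $R$, $N_R(r)$ is at most a sum of boundedly many counts $n_l$ of the nearest net element, over cells near $r$. This gives the second bound.

*Chaining.* Suppose functions $f_R$ satisfy $\|f_R\|_\infty\le A_\infty$ and $\|f_R\|_{L_2(P)}\le A_2$. Suppose also that $f_R-f_{R'}$ satisfies the same bounds multiplied by $u$ whenever $\|R-R'\|_\infty\le u\delta\le\delta$. Chain along nets of radii $2^{-i}\delta$ and apply Bernstein's maximal inequality at each level. Since $\beta>d$, (2.2) gives
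$$\begin{aligned}\mathrm E\sup_R|(P_n-P)f_R|&\le C\sum_{i\ge0}2^{-i}\Big\{A_2\sqrt{2^{id/\beta}H/n}+A_\infty2^{id/\beta}H/n\Big\}\\&\le C\big\{A_2\sqrt{H/n}+A_\infty H/n\big\}.\end{aligned}\tag{B.2}$$

Let $P_n$ and $P'_n$ be the empirical measures of the two halves. Then
$$\mathbb C_n(R)-\mathbb C(R)=(P_n-P)f_R+(P_n'-P)\bar f_R,$$
where
$$f_R(x)=\frac Kn\sum_j\Lambda_\delta\big(R(x)-R(X'_j)\big),\qquad \bar f_R(x)=K\,\mathrm E\Lambda_\delta\big(R(X)-R(x)\big).$$
By Lemma D.3, (B.2) applies to $\bar f_R$ with $A_2=A_\infty=C$. This contributes at most $C\sqrt{H/n}\le C\sqrt{HK}/n$.

For $f_R$, condition on the second half of the sample. We have $f_R(x)\le(K/n)N_R(R(x))$, and $|f_R-f_{R'}|$ is at most $Cu$ times this bound. On the event (B.1), Lemma D.3 allows us to take $A_2=C\sqrt{K/n}$ and $A_\infty=CKh^{-m}/n$. By (4.3), the bound (B.2) is then at most
$$C\sqrt{HK}/n+Ch^{-m}HK/n^2\le C\sqrt{HK}/n .$$
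The complementary event contributes at most $CKn^{-3}\le C/n$. ∎

## C Proof of Theorem 3.3

Let $\mathsf C=\{\sum_{i\ge1}3a_i4^{-i}:a_i\in\{0,1\}\}$. By Besicovitch's projection theorem, almost every orthogonal projection of the four-corner set $\mathsf C\times\mathsf C$ has length zero (Besicovitch, 1939; Mattila, 1995, Chapter 18). Consequently, the compact set
$$\mathsf K=\{((c+2c')/3,\;c):c,c'\in\mathsf C\}$$
has the property that $\{u+sv:(u,v)\in\mathsf K\}$ is null for almost every $s$. Independent fair digits give a law on $\mathsf K$ whose first marginal is uniform. For $\sigma\in[0,1]$, put
$$\mathsf K_\sigma=\{(u,\sigma ve_1)\in[0,1]^k\times[0,1]^m:(u_1,v)\in\mathsf K\},$$
and give it the induced law, with $u_2,\dots,u_k$ independent and uniform.

*The prior.* Let $R_\vartheta(t,z)=t+\vartheta t_1(1-t_1)z_1e_1$. For $\vartheta$ in a small interval $[0,\vartheta_0]$, this map belongs to $\mathcal R(2)$, and $(t,z)\mapsto(R_\vartheta(t,z),z)$ is a diffeomorphism of the cube. Let $T_\vartheta$ be its inverse. Draw $\vartheta$ and $\sigma$ uniformly. For each cube $I=u_I+[0,1/N]^k$ of the $1/N$-grid, independently draw $Z_I$ uniformly from $[0,1-2/N]^m$.

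Given these parameters, let
$$X=T_\vartheta\big((u_I,Z_I)+N^{-1}V+N^{-2}(0,V')\big),$$
where $I$ is uniform, $V$ has the law on $\mathsf K_\sigma$, and $V'$ is uniform on $[0,1]^m$, independently. Then $X$ has a density and $R_\vartheta(X)$ is uniform. With an independent uniform $Y$, the law belongs to $\mathcal P_\infty$.

*Removing the dependence on the sample.* Keep $n$ fixed and let $N\to\infty$. After sampling, redraw $Z_I$ for the at most $n$ cubes that were used. This changes $P_X$ by $o(1)$ in total variation and makes the array $(Z_I)$ independent of the sample. The observations use distinct cubes with probability tending to one. Given $(\vartheta,\sigma)$, their law therefore converges in total variation to that of an i.i.d. sample from $(T_\vartheta)_\#1$.

Up to an error $o(1)$ in the Bayes risk, we may thus compute $\hat R$ from this limiting sample. That sample has a density, so the joint law of $(\hat R,\vartheta,\sigma)$ is absolutely continuous with respect to the product of a law for $\hat R$ and Lebesgue measure. Moreover,
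$$\|P_R-\gamma_U\|_1\ge2-2\gamma_U\big(R(\operatorname{supp}P_X)\big).$$
By bounded convergence it suffices to prove that, for each fixed Lipschitz $R$ and almost every $(\vartheta,\sigma)$, the expected volume of $R(\operatorname{supp}P_X)$ tends to zero.

*The volume of the image.* Put $F=R\circ T_\vartheta$. Bound the volume by the sum of the volumes of the images of the $N^k$ pieces. The expectation of this sum is the average over $(u,z)$ of $N^k$ times the volume of the image of the piece placed at $(u_I,z)$, where $u\in I$. This integrand is bounded because $F$ is Lipschitz. At a point of differentiability, it is at most the volume of an $o(1)$-neighborhood of the compact set $\nabla F(u,z)\mathsf K_\sigma$. By the theorems of Rademacher and Fubini, it remains to show the following. At each interior point $x=(t,z)$ where $R$ is differentiable, the set $\nabla F(T_\vartheta^{-1}x)\mathsf K_\sigma$ is null for almost every $(\vartheta,\sigma)$.

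It is enough to find a nonzero linear functional that maps this set to a null subset of $\mathbb R$. Let $A=\partial_tR(x)$. If $A$ is singular, a nonzero functional annihilating its range maps the set into a multiple of $\mathsf C$, which is null.

Otherwise use $e_1^\top A^{-1}$, and put $\zeta=e_1^\top A^{-1}\partial_{z_1}R(x)$. By the chain rule, the image is a multiple of
$$\{u+\sigma s(\vartheta)v:(u,v)\in\mathsf K\},\qquad s(\vartheta)=\zeta\{1+\vartheta(1-2t_1)z_1\}-\vartheta t_1(1-t_1).$$
The affine function $s$ is not identically zero, because $0<t_1<1$. The image is therefore null for almost every $(\vartheta,\sigma)$. ∎

## D Supporting lemmas

**Lemma D.1** (Russo and Zou, 2016; Xu and Raginsky, 2017, Lemma 1). *Let $V$ consist of $N$ independent signs, let $W$ be any random element, and let $V'$ be a copy of $V$ independent of $W$. If $G(w,v)$ is bounded and changes by at most $s$ when one sign changes, then*
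$$\mathrm EG(W,V)\ge\mathrm EG(W,V')-s\sqrt{N\,\mathbb I(W;V)/2}.$$

This is the cited inequality applied to $G(w,v)-\mathrm EG(w,V')$, which is sub-Gaussian with variance proxy $Ns^2/4$ by bounded differences.

**Lemma D.2.** *If $f\in\mathcal H^\beta(B')$ on $[0,1]$, $\beta\ge2$, and $A$ is an interval of length at most $10\delta$ with $\delta\le1$, then $\int1\{f\in A\}|f'|\le C\delta^{1-1/\beta}$.*

*Proof.* Divide $[0,1]$ into at most $2\delta^{-1/\beta}$ intervals of length at most $\delta^{1/\beta}$. On each, a Taylor polynomial $\pi$ of degree at most $\ell$ satisfies $|f-\pi|\le C\delta$ and $|f'-\pi'|\le C\delta^{1-1/\beta}$. A nonconstant $\pi$ takes each value at most $\ell$ times. Its variation over the preimage of an interval of length $C\delta$ is therefore at most $C\ell\delta$. Each of the intervals thus contributes at most $C\delta$. ∎

**Lemma D.3.** *Let $R$ have components in $\mathcal H^\beta(B+1)$ with $\beta\ge2$, and let the singular values of $\nabla R$ be at least $1/(2M)$. For every coordinate cube $Q\subset[0,1]^d$ of side $s$ and every Borel set $A\subset\mathbb R^k$,*
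$$\operatorname{Leb}(Q\cap R^{-1}A)\le Cs^m\operatorname{Leb}(A).$$

*Proof.* By subdividing, we may assume that $s$ is below a small constant. By the Cauchy–Binet formula, some $k\times k$ submatrix of $\nabla R$ at the center of $Q$ has a bounded inverse. Since $\nabla R$ is Lipschitz, $|R(x)-R(x')|\ge c|x-x'|$ on every slice of $Q$ parallel to these $k$ coordinates. The preimage of $A$ in each slice has $k$-dimensional volume at most $C\operatorname{Leb}(A)$. Integrate over the other $m$ coordinates. ∎
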